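\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\FN}{FN}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Reliable learning of halfspaces under every log-concave distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
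\maketitle

\begin{abstract}
We study reliable learning, in which a classifier must almost never accept a negative example while accepting about as much as the best halfspace that never does so.
For Gaussian features this is known to be much easier than agnostic learning, but the extension to log-concave features has been open.
We give a learner for every unknown log-concave distribution on $\R^d$.
At accuracy $\epsilon$, it runs in time $\poly(d,1/\epsilon)$ against halfspaces of constant bias and in time $\exp(\operatorname{polylog}(d/\epsilon))$ against all halfspaces, where a known statistical query lower bound excludes polynomial time.
It also tolerates false positives of the benchmark at a constant-factor cost.
The main tool is a regularity theorem: cuts found from unlabeled data reduce any unknown linear function to pieces on which it is nearly Gaussian or nearly constant.
\end{abstract}

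\section{Introduction}

In spam filtering, medical screening, and automated approval, one kind of error is much more costly than the other.
{\bf Reliable learning}~\citep{kkm} models this asymmetry without assumptions on the labels.
The learner must make at most $\epsilon$ false positives, and its false negatives must be within $\epsilon$ of those of the best concept that makes no false positives.
The problem reduces to agnostic learning under the same feature distribution~\citep{kkm}.
For halfspaces under log-concave distributions, this gives running time $d^{f(\epsilon)}$~\citep{kkms,kane}.
The reduction cannot give an exponent below order $1/\epsilon^2$ in the statistical query model, because that is the cost of agnostic learning for Gaussian features~\citep{dkpz}.

\citet{drz} showed that Gaussian features allow much faster algorithms.
If the smaller side of the optimal halfspace has mass $\alpha$, their learner runs in time at most $d^{O(\log(1/\alpha))}2^{\log(1/\epsilon)^{O(\log(1/\alpha))}}$, and they proved a statistical query lower bound of $d^{\Omega(\log(1/\alpha))}$.
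They left open whether comparable learners exist for more general marginals, such as strongly log-concave ones.
Subsequent work treats reliable learning of multi-index models~\citep{dikm} and selection of homogeneous halfspaces with small conditional error~\citep{hj}, again under the Gaussian.
For log-concave marginals, \citet{zheng} obtains a constant-factor approximation to the total classification error.
This does not by itself give reliability, since a halfspace without false positives can have constant total error.

In this work, we answer the question for all log-concave marginals.
We first show that polynomials of polylogarithmic degree cannot approximate biased halfspaces from below in this generality.
We then build {\bf piecewise sandwiches} that can, using only unlabeled data.
A linear program over these functions finds a region with few false positives that contains most of the benchmark.
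Either this region is already as large as the benchmark, or it provides accurate labels for locating the benchmark more precisely.
The resulting learner is polynomial for constant bias and quasi-polynomial in general.
To our knowledge, neither bound was previously known for log-concave marginals.
The proofs, with credit for the techniques they use, are collected in the Supplementary Material.

\section{Reliable learning}
\label{sec:setup}

We observe independent copies of $(X,Y)\in\R^d\times\{-1,1\}$, with $d\ge2$.
The law $D$ of $X$ has an unknown log-concave density, and the law of $Y$ given $X$ is arbitrary.
We identify a classifier with the region $G\subseteq\R^d$ on which it predicts $1$.
Its false positive and false negative errors are
\[
\mu(G)=\Prob(X\in G,\ Y=-1),\qquad \FN(G)=\Prob(X\notin G,\ Y=1).
\]
They are related by
\begin{equation}
\FN(G)=\Prob(Y=1)-D(G)+\mu(G).
\label{eq:fn}
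\end{equation}
Thus the task is to find a region with large $D(G)$ and small $\mu(G)$.
A halfspace is a set $H=\{x:w\cdot x>t\}$, where $\emptyset$ and $\R^d$ are allowed.
Its bias is $\bias_D(H)=\min\{D(H),1-D(H)\}$.

\begin{definition}[Reliability]
A region $G$ is $\epsilon$-reliable against a family of halfspaces if $\mu(G)\le\epsilon$ and $\FN(G)\le\FN(H)+\epsilon$ for every $H$ in the family with $\mu(H)=0$.
\end{definition}

As in \citet{kkm} and \citet[Definition~1.1]{drz}, the region $G$ need not be a halfspace.
Our learner depends on how well $H$ can be approximated from below.

\begin{definition}[Sandwich gap]
For a distribution $Q$ and a linear space $\cF$ of functions on $\R^d$, let
\[
\gap_Q(H,\cF)=\inf\bigl\{\E_Q[\ind_H-p]:\ p\in\cF,\ p\le\ind_H\text{ everywhere}\bigr\}.
\]
\end{definition}

The choice $p=0$ gives a gap of $Q(H)$.
We will need a gap that is a small fraction of $\bias_Q(H)$.

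Running times are stated in terms of a bound $\psi\ge1$ on the Poincar\'e constant: $\Var f(X)\le\psi\,\E\|\nabla f(X)\|^2$ for every isotropic log-concave $X$ in $\R^d$ and every smooth $f$.
By \citet{klartag}, we may take $\psi=O(\log d)$.
The Kannan--Lov\'asz--Simonovits conjecture asserts that $\psi=O(1)$ suffices.

\begin{remark}
We count real arithmetic operations and charge polynomial time for solving a linear program.
The letters $c,C$ denote positive universal constants that may change between occurrences, and $\poly$ denotes a universal polynomial.
\end{remark}

\section{Impossibility of global polynomial sandwiches}
\label{sec:impossibility}

Under the Gaussian, polynomials of degree $\operatorname{polylog}(1/\alpha)$ achieve a gap that is a small fraction of the bias $\alpha$~\citep{dikl}.
This fails for a very simple log-concave law.

\begin{theorem}[Failure of global polynomials]
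\label{thm:impossibility}
Let $D$ be uniform on $[0,1]^d$ and $H=\{x:x_1>1-\alpha\}$.
If $k\ge1$ and $(2k+1)^2\le1/\alpha$, then the space $\cF$ of polynomials of degree less than $2k$ has $\gap_D(H,\cF)=\alpha$.
\end{theorem}

\begin{remark}
Degree of order $\alpha^{-1/2}$ is therefore needed merely to improve on the zero function, and the corresponding space has dimension $d^{\Omega(\alpha^{-1/2})}$ for large $d$.
However, the obstruction lies along a direction in which $D$ is far from Gaussian.
Such directions can be found without labels and then removed by conditioning.
\end{remark}

\section{Reliable learning with piecewise sandwiches}
\label{sec:main}

We replace global polynomials by polynomials restricted to convex cells.
The next theorem constructs the cells without knowing the halfspace.

\begin{theorem}[Piecewise sandwiches]
\label{thm:sandwich}
Let $\kappa,\xi\in(0,1/2)$.
Given samples from a log-concave density $Q$ on $\R^d$, a randomized algorithm constructs a linear space $\cF$ such that, for every fixed halfspace $H$,
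\[
\E\bigl[\gap_Q(H,\cF)\bigr]\le\kappa\bias_Q(H)+\xi .
\]
Its running time, and the time to evaluate a spanning set of $\cF$ at a point, are $d^{\poly(\psi,\,1/\kappa,\,\log(1/\xi))}$.
\end{theorem}

Taking $\xi$ of order $\epsilon$ would put $\log(1/\epsilon)$ in the exponent of $d$.
We avoid this by working near the boundary of a current guess $H_0$.
Let $\Gamma(d,\alpha)$ denote any bound of the form
\[
\Gamma(d,\alpha)=\min\Bigl\{d^{\poly(\psi,\,\log(1/\alpha))},\ d^{k(\alpha)}\Bigr\},
\]
where $k(\alpha)<\infty$ depends only on $\alpha$.

\begin{theorem}[Localized sandwiches]
\label{thm:local}
Fix a constant $\kappa\in(0,1/2)$.
Given $\alpha\in(0,1/2]$, $r\in(0,1]$, a halfspace $H_0$, and samples from $D$, one can construct in time $\Gamma(d,\alpha)\poly(1/r)$ a space $\cF$ with the following properties.
It contains the constants, is closed under multiplication by $\ind_{H_0}$, and has a spanning set that can be evaluated in time $\Gamma(d,\alpha)$.
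For every fixed halfspace $H$ with $\bias_D(H)\ge\alpha$ and $D(H\triangle H_0)\le r$,
\[
\E\bigl[\gap_D(H,\cF)\bigr]\le\kappa r .
\]
\end{theorem}

To update the guess, we use the following result as a subroutine.

\begin{fact}[\citealp{zheng}]
\label{fact:proper}
There are a universal constant $C_0\ge1$ and an algorithm with the following guarantee.
Given examples with a full-dimensional log-concave marginal and arbitrary labels, it runs in time $\poly(d,1/\zeta,\log(1/\delta))$ and, with probability at least $1-\delta$, returns an affine halfspace with classification error at most $C_0\,\mathrm{opt}+\zeta$.
Here $\mathrm{opt}$ is the smallest error of an affine halfspace.
\end{fact}

We now define the {\bf Accept-or-Refit Learner}.
Its inputs are a bias level $\alpha$, a tolerance $\eta$, and a failure probability $\delta$.
Set $\kappa=1/(60C_0)$.
A \emph{run} starts from $(H_0,r)=(\emptyset,1)$ and repeats the following \emph{round}, with fresh samples, while $r>\eta$.

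\begin{enumerate}
\item \emph{Build.} Construct $\cF$ by Theorem~\ref{thm:local}.
Draw $n=\poly(\Gamma(d,\alpha),1/\eta)$ labeled examples, and let $D_n,\mu_n$ be the empirical versions of $D,\mu$.
Set $\Lambda=\kappa r/\eta$ and initialize an offset function $o=0$.

\item \emph{Fit.} By linear programming, minimize
\begin{equation}
J(q)=\int(1-q)_+\,dD_n+\Lambda\int q_+\,d\mu_n
\qquad\text{over } q\in o+\cF .
\label{eq:lp}
\end{equation}
Put $G=\{q\ge1\}$, $G_+=G\cap H_0$, and $G_-=G\setminus H_0$.
If $\Lambda\mu_n(G_-)>D_n(G_-)+r$, replace $o$ by $o-\ind_{G_-}$ and repeat this step.

\item \emph{Trim.} If $D_n(G_-)\le8r$, put $B=G_-$.
Otherwise cut $G_-$ along the first coordinate into pieces of empirical mass in $[3r,8r]$, and let $B$ be a piece that minimizes $\mu_n(B)/D_n(B)$.
Record the candidate $G'=G_+\cup B$.

\item \emph{Refit.} Label fresh points by membership in $G$, and apply Fact~\ref{fact:proper} with $\zeta=\kappa r$ and failure probability $1/20$.
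Replace $H_0$ by the result and $r$ by $r/2$.
\end{enumerate}

The final $H_0$ of a run is also a candidate, as is $\emptyset$.
The learner performs $O(\eta^{-2}\log(2/\delta))$ independent runs.
It then estimates $D$ and $\mu$ on all candidates to accuracy $\eta$.
Among those with estimated $\mu$ at most $(12/\kappa+1)\eta$, it returns one of largest estimated mass.

\begin{theorem}[Guarantee for the Accept-or-Refit Learner]
\label{thm:main}
Let $D$ be any log-concave density, and let $\alpha,\eta,\delta\in(0,1/2]$.
The learner uses $\Gamma(d,\alpha)\poly(1/\eta,\log(1/\delta))$ samples and time, and its output $\hat G$ can be evaluated within the same time.
With probability at least $1-\delta$, we have $\mu(\hat G)\le C\eta$, and
\[
D(\hat G)\ge D(H)-4\eta,\qquad \FN(\hat G)\le\FN(H)+C\eta
\]
for every halfspace $H$ with $\bias_D(H)\ge\alpha$ and $\mu(H)\le\eta$.
\end{theorem}

\begin{remark}
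The benchmark in Theorem~\ref{thm:main} may itself make false positives.
Neither the factor $C$ nor the exponent of $1/\eta$ depends on $\alpha$, $d$, or $D$.
The benchmark need not be identifiable from the labels: the learner approaches it only for as long as it fails to find an equally good region.
\end{remark}

We next specialize the theorem to the one-sided and two-sided models of \citet{kkm}.

\subsection{One-sided special case}

Benchmarks with $\mu(H)=0$ give the setting of \citet{drz}.

\begin{corollary}[Reliable learning under log-concave marginals]
\label{cor:reliable}
Under every log-concave marginal, with probability at least $0.99$, one can find a region that is
\begin{enumerate}
\item[(a)] $\epsilon$-reliable against halfspaces of bias at least $\alpha$, in time $\Gamma(d,\alpha)\poly(1/\epsilon)$, which is polynomial in $d$ and $1/\epsilon$ for each fixed $\alpha$;
\item[(b)] $\epsilon$-reliable against all halfspaces, in time $d^{\poly(\psi,\log(1/\epsilon))}\le\exp(\operatorname{polylog}(d/\epsilon))$.
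\end{enumerate}
\end{corollary}

\begin{remark}
The Gaussian is log-concave, so the lower bound of \citet{drz} applies.
In the statistical query model, the exponent in (a) must grow at least like $\log(1/\alpha)$, and (b) cannot be made polynomial.
\end{remark}

\subsection{Two-sided guarantees and limits}

A classifier that may abstain can be reliable for both labels.

\begin{corollary}[Fully reliable learning]
\label{cor:full}
In time $\Gamma(d,\alpha)\poly(1/\epsilon)$, with probability at least $0.99$, one can find an abstaining classifier that predicts a wrong label with probability at most $\epsilon$.
It abstains with probability at most $1-D(H^+)-D(H^-)+\epsilon$, for all halfspaces $H^+,H^-$ of bias at least $\alpha$ such that $Y=1$ almost surely on $H^+$ and $Y=-1$ almost surely on $H^-$.
\end{corollary}

\begin{remark}
Our learner is improper, whereas the Gaussian learner of \citet{drz} returns a halfspace.
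Our exponent is polynomial in $\psi$ and $\log(1/\alpha)$, and we do not know whether $O(\log(1/\alpha))$ is attainable for all log-concave laws.
Discrete marginals are not covered.
\end{remark}

\section{Conclusion}

Reliable learning of halfspaces takes polynomial time for constant bias, and quasi-polynomial time in general, under every log-concave distribution.
Global polynomial sandwiches cannot give the second result, because a marginal may end abruptly.
The Poincar\'e inequality makes non-Gaussian directions discoverable, and conditioning along them restores approximation with small relative error.
Constant relative error is then enough, since each round either produces a satisfactory region or halves the distance to the benchmark.

\appendix
\section*{Supplementary Material}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Standard facts}

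\begin{fact}[\citealp{lv,klt}]
\label{fact:lc}
Log-concavity is preserved by affine images and by conditioning on convex sets of positive mass.
A log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Prob(|Z|>t)\le e^{1-t}$.
An isotropic log-concave density $f$ on $\R^2$ satisfies $c\,\ind\{\|y\|\le c\}\le f(y)\le Ce^{-c\|y\|}$.
\end{fact}

\begin{fact}[Chebyshev--Markov--Stieltjes; \citealp{akhiezer}, Chapter~2]
\label{fact:cms}
Let $\rho$ be a law on $\R$ with a density and finite moments, let $P_0,P_1,\dots$ be its orthonormal polynomials, and put $\lambda_k(t)=1/\sum_{j=0}^kP_j(t)^2$.
For every $t$ and $k$, there are polynomials $p_\pm$ of degree at most $2k$ with
\[
p_-\le\ind_{(t,\infty)}\le p_+\ \text{ on }\R,\qquad \int(p_+-p_-)\,d\rho=\lambda_k(t).
\]
If $\rho$ has exponential tails, then $\lambda_k(t)\to0$ as $k\to\infty$.
\end{fact}

We also use an elementary sandwich.
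For $t\ne m$ and an integer $j\ge1$, there is a polynomial $p$ of degree at most $2j$ with
\begin{equation}
0\le\ind\{z>t\}-p(z)\le\Bigl(\frac{z-m}{t-m}\Bigr)^{2j}\qquad\text{for all }z.
\label{eq:markov}
\end{equation}
Take $p=0$ if $t>m$, and take $p$ to be one minus the right-hand side if $t<m$.

\subsection{Proof of Theorem~\ref{thm:impossibility}}

Let $p\le\ind_H$ have degree less than $2k$, and let $\bar p(x_1)$ be its average over the other coordinates.
Gauss--Legendre quadrature on $[0,1]$ with $k$ nodes has positive weights and is exact for $\bar p$.
By Bruns' inequality~\citep[Theorem~6.21.2]{szego}, every node is at most
\[
1-\sin^2\frac{\pi}{4k+2}\le1-\frac1{(2k+1)^2}\le1-\alpha .
\]
Hence $\bar p\le0$ at all nodes, so $\E_Dp\le0$.
The choice $p=0$ attains equality. \qed

\subsection{Sandwiches in one dimension}

Let $N$ be standard normal.
Call a nonconstant variable \emph{$k$-regular} if the cumulants $c_j$ of its standardization satisfy
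\[
|c_j|\le(j-1)!\,(4\sqrt k)^{-j},\qquad 3\le j\le2k .
\]

\begin{lemma}[Comparison with the Gaussian]
\label{lem:compare}
If $Z$ is standardized and $k$-regular, then $\frac12\E P(N)\le\E P(Z)\le2\E P(N)$ for every nonnegative polynomial $P$ of degree at most $2k$.
\end{lemma}

\begin{proof}
Since $P$ is a sum of squares, it suffices to take $P=q^2$ with $\deg q\le k$.
Write $\|\cdot\|$ for the Gaussian $L^2$ norm.
The Hermite expansion gives $\|q^{(i)}\|\le k^{i/2}\|q\|$.
By the Leibniz rule and Cauchy--Schwarz, $|\E P^{(i)}(N)|\le(2\sqrt k)^i\|q\|^2$.
The ratio of the formal moment generating functions of $Z$ and $N$ is $\exp(\sum_{j\ge3}c_j\theta^j/j!)$.
Therefore, with $\partial$ denoting differentiation,
\[
\E P(Z)=\E\Bigl[\Bigl(\exp\Bigl(\sum_{j=3}^{2k}\frac{c_j\partial^j}{j!}\Bigr)P\Bigr)(N)\Bigr].
\]
Expanding the exponential gives
\[
|\E P(Z)-\E P(N)|\le\Bigl(\exp\Bigl(\sum_{j\ge3}\frac{2^{-j}}{j}\Bigr)-1\Bigr)\|q\|^2\le(e^{1/12}-1)\,\E P(N).\qedhere
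\]
\end{proof}

Gaussian sandwiches with relative error were introduced to halfspace learning by \citet{dikl}.
We derive the version we need from Fact~\ref{fact:cms}.

\begin{lemma}[Relative error for regular variables]
\label{lem:regular}
For $\kappa,\xi\in(0,1/2)$, there is $k=O(\kappa^{-2}\log(1/\xi))$ with the following property.
For every $k$-regular $Z$ and every $t$, some polynomial $p\le\ind_{(t,\infty)}$ of degree at most $2k$ satisfies
\[
\E[\ind\{Z>t\}-p(Z)]\le\kappa\min\{\Prob(Z>t),\Prob(Z\le t)\}+\xi .
\]
\end{lemma}

\begin{proof}
Standardize $Z$.
Put $j=\lceil\log(2/\xi)\rceil$, $m=\lceil Cj/\kappa^2\rceil$ with $C\ge6$ large, and $k=4m$.
If $t^2>6j$, then \eqref{eq:markov} centered at zero and Lemma~\ref{lem:compare} give error at most $2(2j/t^2)^j\le\xi$.

Suppose that $t^2\le6j$, so that $t^2\le m$.
For the orthonormal Hermite polynomials $h_i$, Mehler's formula reads
\[
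S(x):=\sum_{i\ge0}x^ih_i(t)^2=(1-x^2)^{-1/2}\exp\Bigl(\frac{t^2x}{1+x}\Bigr),\qquad0\le x<1 .
\]
At $x=1-1/m$, it gives $S(x)\ge\sqrt{m/(2e)}\,e^{t^2/2}$ and $S(\sqrt x)\le\sqrt m\,e^{t^2/2}$.
Hence
\[
\sum_{i\le k}h_i(t)^2\ge S(x)-x^{k/2}S(\sqrt x)\ge\bigl((2e)^{-1/2}-e^{-2}\bigr)\sqrt m\,e^{t^2/2}\ge\tfrac14\sqrt m\,e^{t^2/2}.
\]
Let $b=\Prob(N>|t|)$, and recall that $b\ge ce^{-t^2/2}/(1+|t|)$.
By the choice of $m$, the Gaussian value of $\lambda_k(t)$ is at most $\kappa b/8$.

Take the Gaussian polynomials $p_\pm$ of Fact~\ref{fact:cms}.
Each of $p_+-p_-$, $p_+$, and $1-p_-$ is nonnegative, so Lemma~\ref{lem:compare} gives
\[
\E(p_+-p_-)(Z)\le\kappa b/4,\qquad\E p_+(Z)\ge b/2,\qquad\E(1-p_-)(Z)\ge b/2 .
\]
It follows that $\Prob(Z>t)\ge\E p_-(Z)\ge b/4$ and $\Prob(Z\le t)\ge\E(1-p_+)(Z)\ge b/4$.
Thus $p=p_-$ works.
\end{proof}

For constant bias we use the following known statement.
Quantitative versions are given by \citet{kane}.

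\begin{lemma}[Additive error]
\label{lem:additive}
For each $\xi>0$ there is $k_0(\xi)$, independent of $d$, such that polynomials of degree at most $k_0(\xi)$ have gap at most $\xi$ for every halfspace and every log-concave density.
\end{lemma}

\begin{proof}
It suffices to treat standardized laws on $\R$.
Suppose that degree $n\ge2$ fails for a law $\rho_n$ and threshold $t_n$, for every $n$.
By \eqref{eq:markov}, $t_n^2\le1/\xi$.
By Fact~\ref{fact:lc}, along a subsequence $t_n\to t$ and $\rho_n\to\rho$ weakly and in all moments, where $\rho$ has exponential tails and density at most $1$.
Fact~\ref{fact:cms} gives a polynomial $p\le\ind_{(t+\xi/3,\infty)}$ with error at most $\xi/3$ under $\rho$.
For large $n$, we have $p\le\ind_{(t_n,\infty)}$, and its error under $\rho_n$ tends to a limit of at most $2\xi/3$.
This is a contradiction.
\end{proof}

\subsection{Finding a useful cut}

We identify tensors with multilinear forms and write $\|\cdot\|_F$ for the Frobenius norm.
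For a symmetric tensor $T$ of order $j$, let $\|T\|_{\mathrm{op}}$ be its operator norm as a $d\times d^{j-1}$ matrix.
The first lemma iterates the Poincar\'e inequality on polynomials with centered derivatives, a device used by \citet{ks} and \citet{ll}.

\begin{lemma}[Cumulant tensors]
\label{lem:cumulant}
Let $V$ be log-concave in $\R^d$ with covariance at most $2I$, and let $K_j$ be its cumulant tensor of order $j\ge2$.
Then $\|K_j\|_{\mathrm{op}}\le(j-1)!\,(2\psi)^{j/2}$.
\end{lemma}

\begin{proof}
Define symmetric tensor-valued polynomials $A_i$ by
\[
\frac{e^{\theta\cdot y}}{\E e^{\theta\cdot V}}=\sum_{i\ge0}\frac{\langle A_i(y),\theta^{\otimes i}\rangle}{i!}.
\]
Then $A_0=1$.
Comparing coefficients shows that, for $i\ge1$ and symmetric $S$,
\[
\E A_i(V)=0,\qquad
\partial_l\langle A_i,S\rangle=i\,\langle A_{i-1},S(e_l,\cdot)\rangle,\qquad
\E[V\otimes A_i(V)]=K_{i+1}.
\]
The last identity is the expansion of $\nabla\log\E e^{\theta\cdot V}$.
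The Poincar\'e constant of $V$ is at most $2\psi$.
The first two identities and induction therefore give
\[
\E\langle A_i(V),S\rangle^2\le(2\psi)^i(i!)^2\|S\|_F^2 .
\]
For a unit vector $x$ and a symmetric $S$ of order $j-1$, it follows that
\[
|\langle K_j,x\otimes S\rangle|=|\Cov(x\cdot V,\langle A_{j-1}(V),S\rangle)|\le\sqrt2\,(2\psi)^{(j-1)/2}(j-1)!\,\|S\|_F .
\]
Symmetrizing a general $S$ preserves the left-hand side and does not increase $\|S\|_F$.
\end{proof}

The next lemma adapts the Gaussian reweighting idea of \citet{bks} to a single tensor.

\begin{lemma}[Random contraction]
\label{lem:contract}
Let $U\ne0$ be a tensor of order $m\ge2$, not necessarily symmetric.
Suppose that $|U(w,\dots,w)|\ge\beta^m\|U\|_F$ for a unit vector $w$ and some $\beta\in(0,1)$.
Leave one uniformly chosen argument free, insert independent standard Gaussian vectors in the others, and call the resulting vector $v$.
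Then
\[
\Prob\bigl(|v\cdot w|>\beta^2\|v\|/6\bigr)\ge\exp(-Cm/\beta^4).
\]
\end{lemma}

\begin{proof}
Normalize $\|U\|_F=1$, choose coordinates with $w=e_1$, and put $L=2/\beta^2$.
For $S\subseteq[m]$, let $u_S$ be the sum of the squared entries of $U$ whose index equals $1$ exactly in the positions $S$.
Then
\[
W:=\sum_SL^{2|S|}u_S\ge L^{2m}\beta^{2m}\ge2L^m .
\]
The sets with $|S|\le m/2$ contribute at most $L^m\le W/2$.
Hence $\sum_S|S|L^{2|S|}u_S\ge mW/4$, and some position $i$ has $\sum_{S\ni i}L^{2|S|}u_S\ge W/4$.
Condition on leaving this position free, which has probability $1/m$.

Let $\Prob_w$ be the law under which the first coordinate of each inserted vector has variance $L^2$ instead of $1$.
Distinct multilinear monomials are orthogonal, so
\[
s:=\E_w[v_1^2]=\sum_{S\ni i}L^{2|S|-2}u_S\ge\frac W{4L^2},\qquad\E_w\|v\|^2\le W .
\]
Thus $F=v_1^2-\|v\|^2/(8L^2)$ has $\E_wF\ge s/2$.
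Gaussian hypercontractivity gives $\E_w[v_1^4]\le9^ms^2$.
Since $F\le v_1^2\ind\{F>0\}$, Cauchy--Schwarz yields $\Prob_w(F>0)\ge9^{-m}/4$.

Let $R$ be the sum of the squared first coordinates of the inserted vectors.
Under $\Prob_w$, the variable $R/L^2$ is $\chi^2_{m-1}$, so
\[
\Prob_w(R>20mL^2)\le2^{m/2}e^{-5m}\le9^{-m}/8 .
\]
Also $d\Prob_w/d\Prob\le e^{R/2}$.
Therefore $\Prob(F>0)\ge e^{-10mL^2}9^{-m}/8$.
Finally, $F>0$ implies $|v_1|>\beta^2\|v\|/6$.
\end{proof}

Lemma~\ref{lem:cumulant} controls the Frobenius norm only up to a factor $\sqrt d$.
We remove this loss by chaining $O(\log d)$ copies of the cumulant tensor, so that the factor is paid only once.

\begin{lemma}[Splitting]
\label{lem:split}
For each $k\ge2$, a randomized procedure uses $n_0=(dk\psi)^{O(k)}$ samples from a log-concave density $Q$, runs in time $\poly(n_0)$, and returns a halfspace $A$.
For every fixed nonconstant affine function $z$ that is not $k$-regular under $Q$, with probability at least $\pi=d^{-\poly(k,\psi)}$,
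\begin{equation}
\Cov_Q(z,\ind_A)^2\ge\gamma^2\Var_Q(z),\qquad\gamma=c(k\psi)^{-6}.
\label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=1/(4\sqrt k)$ and $\beta=\frac12\bigl(\rho/(4\sqrt\psi)\bigr)^3$.
The procedure has three stages.

\emph{Estimation.}
Use the empirical mean and covariance to map $X$ affinely to $V$.
Choose $j\in\{3,\dots,2k\}$ uniformly.
From fresh empirical moments of $V$, form a symmetric estimate $T$ of $K_j/(j-1)!$.
With probability at least $1/2$,
\[
\|\E V\|\le1,\qquad\|\Cov(V)-I\|_{\mathrm{op}}\le\beta^2/12,\qquad\|T-K_j/(j-1)!\|_F\le(\rho/2)^j .
\]
Indeed, once $V$ is nearly isotropic, Fact~\ref{fact:lc} bounds its moments of order $i$ by $(Ci)^i$.
The moment--cumulant formula has total coefficient mass $k^{O(k)}$, so Chebyshev's inequality gives the stated sample size.

Write $z$, up to scale and shift, as $w\cdot V$ with $\|w\|=1$.
With probability at least $1/(2k)$, the index $j$ violates regularity.
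Since $\Var(w\cdot V)\ge1/2$, we then have, using Lemma~\ref{lem:cumulant},
\[
|T(w,\dots,w)|\ge(\rho/\sqrt2)^j-(\rho/2)^j\ge(\rho/2)^j,\qquad\|T\|_{\mathrm{op}}\le(2\sqrt\psi)^j .
\]

\emph{Direction.}
For a tuple $g$ of $j-2$ vectors, let $M(g)=T(g,\cdot,\cdot)$, a symmetric matrix.
Let $\nu$ be the smallest even integer at least $\log_2d$.
Define a tensor of order $m=\nu(j-2)+2$ by
\[
U(x,g^{(1)},\dots,g^{(\nu)},y)=x^\top M(g^{(1)})\cdots M(g^{(\nu)})\,y .
\]
Summing over all tuples $e$ of standard basis vectors gives $\sum_eM(e)M(e)^\top\preceq\|T\|_{\mathrm{op}}^2I$.
Applying this once for each factor and taking the trace yields
\[
\|U\|_F^2\le d\,(2\sqrt\psi)^{2j\nu}.
\]
Since $\nu$ is even, Jensen's inequality in the eigenbasis of $M(w,\dots,w)$ gives
\[
U(w,\dots,w)=w^\top M(w,\dots,w)^\nu w\ge T(w,\dots,w)^\nu\ge(\rho/2)^{j\nu}.
\]
As $j\nu\le3m$ and $d\le2^m$, we obtain $U(w,\dots,w)\ge\beta^m\|U\|_F$.

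Apply Lemma~\ref{lem:contract} and normalize $v$.
Each coordinate of $v$ is a product of $\nu$ contracted matrices and two vectors, so $U$ is never stored.
Because $m=O(k\log d)$, with probability at least $d^{-\poly(k,\psi)}$ we get $|v\cdot w|\ge\beta^2/6$.
In that case $|\Cov(w\cdot V,v\cdot V)|\ge\beta^2/12$.

\emph{Threshold.}
Draw $\tau$ uniformly from $[-R,R]$, where $R=C/\beta^2$, and return $A=\{v\cdot V>\tau\}$.
Since $\E(v\cdot V)^4$ is bounded by a universal constant, clipping $v\cdot V$ to $[-R,R]$ changes it by $O(1/R)$ in $L^2$.
The clipped variable thus has covariance at least $\beta^2/24$ in absolute value with $w\cdot V$.
It equals $-R+\int_{-R}^R\ind\{v\cdot V>\tau\}\,d\tau$.
Hence $|\Cov(w\cdot V,\ind_A)|$ has mean at least $c\beta^4$ over $\tau$.
This quantity never exceeds $1$, so it is at least $c\beta^4/2$ with probability at least $c\beta^4/2$.
Since $\Var(w\cdot V)\le2$ and $\beta^4$ is a constant multiple of $(k\psi)^{-6}$, \eqref{eq:good} follows.
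\end{proof}

\subsection{Proof of Theorem~\ref{thm:sandwich}}

The decomposition is analogous to the regularity lemma of \citet{dstw} on the Boolean cube.
Here there are no independent coordinates to restrict, and Lemma~\ref{lem:split} supplies the cuts.

\emph{Construction.}
Take $k$ from Lemma~\ref{lem:regular} with parameters $(\kappa,\xi/3)$, and take $n_0,\pi,\gamma$ from Lemma~\ref{lem:split}.
Set
\[
h=\lceil\gamma^{-2}\log(18/\xi)\rceil,\qquad n_1=\lceil(2/\pi)\log(3\cdot2^h/\xi)\rceil .
\]
Start from the cell $\R^d$.
For each cell $\Omega$ of depth less than $h$, make $n_1$ independent calls to Lemma~\ref{lem:split} on $Q(\cdot\mid\Omega)$.
Each returned halfspace $A$ creates the children $\Omega\cap A$ and $\Omega\setminus A$.
All cells are convex, so their conditional laws are log-concave.
A call obtains its samples by rejection and is abandoned after $2n_0\gamma^{-2h}$ draws.

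Let $\cF$ be spanned by the functions $\ind_\Omega q$, where $\Omega$ is a cell and $q$ is a monomial of degree at most $2k$.
There are at most $(2n_1)^{h+1}$ cells, which gives the stated complexity.

\emph{A designated subtree.}
Trivial halfspaces have gap zero, so let $H=\{z>0\}$ with $z$ affine and $\Var_Qz=1$.
Starting at the root, stop at a cell if it has depth $h$ or if $z$ is $k$-regular on it.
Otherwise, follow both children of the first cut that satisfies \eqref{eq:good} for the conditional law.

If such a cut has conditional masses $u$ and $1-u$, the variance of the conditional mean of $z$ is $\Cov(z,\ind_A)^2/(u(1-u))$.
This is at most the variance of $z$ on the cell, so $u(1-u)\ge\gamma^2$.
It is also at least a $4\gamma^2$ fraction of that variance.

The first bound shows that every designated cell has mass at least $\gamma^{2h}$.
By Markov's inequality, each call on it is completed with probability at least $1/2$, independently of the accepted sample values.
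Fewer than $2^h$ designated cells need a cut.
The subtree therefore exists except with probability at most $2^he^{-n_1\pi/2}\le\xi/3$.
On the exceptional event we bound the gap by $1$.

Write $m_\Omega$ and $\sigma_\Omega^2$ for the conditional mean and variance of $z$.
The second bound and the law of total variance give
\[
\sum_{\Omega\text{ designated, of depth }h}Q(\Omega)\sigma_\Omega^2\le(1-4\gamma^2)^h\le\zeta^3,\qquad\zeta:=\xi/18 .
\]

\emph{The sandwich.}
The designated leaves partition $\R^d$, and we choose $p\le\ind_H$ separately on each.
On leaves of depth less than $h$, use Lemma~\ref{lem:regular}.
Their total error is at most
\[
\kappa\sum_\Omega\min\{Q(\Omega\cap H),Q(\Omega\setminus H)\}+\xi/3\le\kappa\bias_Q(H)+\xi/3 .
\]
On leaves of depth $h$ with $|m_\Omega|>\zeta$, use \eqref{eq:markov} with $j=1$ and center $m_\Omega$.
Their total error is at most $\zeta^3/\zeta^2=\zeta$.
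On the remaining leaves, take $p=0$.
A point in one of these leaves has $|z|\le2\zeta$ or $|z-m_\Omega|>\zeta$.
By Fact~\ref{fact:lc} and Chebyshev's inequality, their total mass is at most $4\zeta+\zeta$.
Leaves of depth $h$ thus contribute at most $6\zeta=\xi/3$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Working in a band around the current halfspace follows \citet{abl} and \citet{daniely}.
We need only crude dependence on $\alpha$ in the following estimate.

\begin{lemma}[Geometry away from the boundary]
\label{lem:geometry}
Let $H=\{z>0\}$ and $H_0=\{s>0\}$, where $z,s$ are affine with variance $1$ under $D$.
Suppose that $\bias_D(H)\ge\alpha$ and $D(H\triangle H_0)\le r<c_1\alpha^6$, for a small universal constant $c_1$.
Then, for every $b>0$,
\[
\E_D\Bigl[\frac{(z-s)^2}{s^2}\ind\{|s|>b\}\Bigr]\le\frac{Cr^2}{\alpha^{14}b}.
\]
\end{lemma}

\begin{proof}
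Pass to an isotropic two-dimensional affine image of $X$ that determines $z$ and $s$.
Let $f$ be its density.
In these coordinates, both functions have unit gradients.
Choose $z'=\pm z$ with $z'(0)\le0$.
By Fact~\ref{fact:lc}, the set $\{z'\ge\alpha/2\}$ has mass at least $\alpha/2$, while $\{f\le\lambda\}$ has mass at most $\sqrt\lambda\int\sqrt f\le C\sqrt\lambda$.
Hence some $y_1$ has $z'(y_1)\ge\alpha/2$ and $f(y_1)\ge c\alpha^2$.
The decay of $f$ forces $\|y_1\|\le C/\alpha$.

By log-concavity, $f\ge c\alpha^2$ on the convex hull of $y_1$ and the disk $\{\|y\|\le c\}$.
The segment from $0$ to $y_1$ meets $\{z=0\}$ at a point $y_0$ with $\|y_1-y_0\|\ge\alpha/2$.
The hull therefore contains a disk centered at $y_0$ of radius $\varrho=c\alpha^2$.
Within this disk, $H\triangle H_0$ has area at most $Cr/\alpha^2$.

The halfspace $H$ bisects the disk, so this area is at least $c\varrho\min\{\varrho,|s(y_0)|\}$.
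For small $c_1$, it follows that $|s(y_0)|\le Cr/\alpha^4$.
Let $\vartheta$ be the angle between the two gradients.
Translating the boundary of $H_0$ to pass through $y_0$ shows that the area is also at least $\vartheta\varrho^2-2\varrho|s(y_0)|$.
Thus $\vartheta\le Cr/\alpha^6$, and
\[
|z(y)-s(y)|\le|s(y_0)|+\vartheta\|y-y_0\|\le Cr\alpha^{-7}(1+\|y\|).
\]
The integral of $(1+\|y\|)^2f(y)$ over any line is at most $C$.
Integrating first over the level lines of $s$, and then using $\int_{|s|>b}s^{-2}\,ds=2/b$, proves the claim.
\end{proof}

We now construct $\cF$.
If $r\ge c_1\alpha^6$ or $H_0$ is trivial, let $\Omega_+=H_0$ and $\Omega_-=H_0^c$.
A trivial $H_0$ satisfies the hypothesis of the theorem only when $r\ge\alpha$.
Otherwise write $H_0=\{s>0\}$ with $\Var_Ds=1$, and let
\[
\Omega_+=\{0<s\le b\},\qquad\Omega_-=\{-b\le s\le0\},\qquad b\in[b_0,2b_0],\qquad b_0=\frac{Cr}{\kappa\alpha^{14}}.
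\]
A constant-factor estimate of the variance in the normal direction suffices to choose these sets.
Put $\xi=c\kappa^2\alpha^{14}$.
In both cases, $\xi\,D(\Omega_+\cup\Omega_-)\le\kappa r/4$.

On each $\Omega_\pm$, apply Theorem~\ref{thm:sandwich} with parameters $(\kappa/4,\xi)$ to the conditional law.
If it is cheaper, use instead all polynomials of degree at most $k_0(\xi)$, by Lemma~\ref{lem:additive}.
Extend these functions by zero.
Add $\ind_{H_0}$ and $\ind_{H_0^c}$ and, in the band case, the functions $\ind\{s>b\}\,q/s^2$ with $\deg q\le2$.
Let $\cF$ be their span.
Each generator vanishes on $H_0$ or on its complement, which gives the closure property.

Four terms contribute to the expected gap.
First, the relative errors on $\Omega_\pm$ sum to at most
\[
\tfrac\kappa4\bigl(D(\Omega_+\setminus H)+D(\Omega_-\cap H)\bigr)\le\kappa r/4 .
\]
Second, the additive errors sum to at most $\kappa r/4$.
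Third, in the band case, take $p=1-(z-s)^2/s^2$ on $\{s>b\}$ and $p=0$ on $\{s<-b\}$.
On both sets $0\le\ind_H-p\le(z-s)^2/s^2$, so Lemma~\ref{lem:geometry} bounds the error by $\kappa r/4$.

The fourth term comes from sampling.
Cells $\Omega_\pm$ of mass below $\kappa r/16$ cost at most $\kappa r/8$ in total, by taking $p=0$ there.
Cap rejection sampling from $\Omega_\pm$ at an overhead of $\poly(1/r)$.
Then sampling from the heavier cells and the variance estimate all succeed except with probability $\kappa r/8$, and on failure the gap is at most $1$.
The four terms sum to at most $\kappa r$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The program \eqref{eq:lp} is a penalized form of the one-sided regression of \citet{kt}.
The offset update resembles the recalibration step of \citet{gopalan}.
Our analysis uses the optimality conditions of the program, which control the overlap of $G$ with the benchmark.

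\begin{lemma}[Optimality conditions]
\label{lem:kkt}
Step~2 stops after at most $1/r$ offset updates.
Let $p\in\cF$ satisfy $p\le\ind_H$, and put $\Delta_n=\int(\ind_H-p)\,dD_n$.
Then the final set $G$ satisfies
\[
D_n(H\setminus G)\le\Lambda\mu_n(H)+\Delta_n,\qquad
\Lambda\mu_n(G_+\setminus H)\le D_n(H_0\setminus H)+\Delta_n .
\]
\end{lemma}

\begin{proof}
Since $q\ge1$ on $G_-$, we have $J(q-\ind_{G_-})-J(q)\le D_n(G_-)-\Lambda\mu_n(G_-)$.
Each update therefore lowers the optimal value by more than $r$.
That value is nonnegative and is initially at most $J(0)=1$, which proves the first claim.

At a minimizer, the subgradient condition provides weights $u,v\in[0,1]$ on the sample such that $u=1$ where $q<1$, $v=1$ where $q>0$, and
\[
\int uf\,dD_n=\Lambda\int vf\,d\mu_n\qquad\text{for all }f\in\cF .
\]
Taking $f=p$ gives
\[
D_n(H\setminus G)\le\int u\ind_H\,dD_n\le\int up\,dD_n+\Delta_n=\Lambda\int vp\,d\mu_n+\Delta_n\le\Lambda\mu_n(H)+\Delta_n .
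\]
Next take $f=(1-p)\ind_{H_0}$, which lies in $\cF$ and satisfies $f\ge\ind_{H_0\setminus H}\ge0$.
Then
\[
\Lambda\mu_n(G_+\setminus H)\le\Lambda\int vf\,d\mu_n=\int uf\,dD_n\le\int f\,dD_n\le D_n(H_0\setminus H)+\Delta_n .\qedhere
\]
\end{proof}

\begin{lemma}[One round]
\label{lem:round}
Fix a halfspace $H$ with $\bias_D(H)\ge\alpha$ and $\mu(H)\le\eta$.
Suppose that a round starts with $D(H\triangle H_0)\le r$.
With probability at least $1/3$, either its candidate satisfies $\mu(G')\le12\eta/\kappa$ and $D(G')\ge D(H)$, or the refitted halfspace $H_1$ satisfies $D(H\triangle H_1)\le r/2$.
\end{lemma}

\begin{proof}
Given $\cF$, choose $p\le\ind_H$ in $\cF$ whose error is within $\kappa r$ of the gap.
By Theorem~\ref{thm:local}, $\E\Delta_n\le2\kappa r$.
Since $\Delta_n\ge0$, we have $\Delta_n\le4\kappa r$ with probability at least $1/2$.

The set $G$ is determined by at most $1+1/r$ successive elements of $\cF$.
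On any $n$ points, the traces of the earlier sets determine the offset $o$.
The class $\{\{o+f\ge1\}:f\in\cF\}$ has VC dimension at most $\dim\cF$, and trimming adds one slab.
The possible sets $H$, $H_0\setminus H$, $H\setminus G$, $B$, and $G'$ therefore have growth function at most $(n+1)^{O(\dim\cF/r)}$.
By the VC inequality and the choice of $n$, with probability at least $0.95$, both $|D_n-D|$ and $|\mu_n-\mu|$ are at most $\kappa\eta$ on all these sets.
Both events and the success of Step~4 occur together with probability at least $1/3$.
Assume that they do.

We have $\mu_n(H)\le2\eta$, so $\Lambda\mu_n(H)\le2\kappa r$.
Since $\eta<r$, Lemma~\ref{lem:kkt} gives
\[
D(H\setminus G)\le7\kappa r,\qquad\Lambda\mu_n(G_+\setminus H)\le r+5\kappa r\le2r .
\]
The stopping rule in Step~2 gives $\Lambda\mu_n(G_-)\le D_n(G_-)+r$.
If $D_n(G_-)\le8r$, this yields $\Lambda\mu_n(B)\le9r$.
Otherwise, the pieces in Step~3 exist because $n\ge1/r$ and the first coordinates are almost surely distinct.
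Averaging over them gives $\Lambda\mu_n(B)\le\frac98D_n(B)\le9r$.
In both cases,
\[
\mu(G')\le\mu_n(H)+\mu_n(G_+\setminus H)+\mu_n(B)+\eta\le3\eta+11r/\Lambda\le12\eta/\kappa .
\]

If $D(G')\ge D(H)$, the first alternative holds.
This is always so when $D_n(G_-)>8r$, because then $D(B)\ge2r$ and $D(G_+)\ge D(H)-r-7\kappa r$.
In the remaining case, $G'=G$ and $D(G)<D(H)$.
Hence $D(G\setminus H)<D(H\setminus G)$, and so $D(G\triangle H)\le14\kappa r$.
Fact~\ref{fact:proper} now gives
\[
D(H_1\triangle H)\le D(H_1\triangle G)+D(G\triangle H)\le(14C_0+15)\kappa r\le r/2 .\qedhere
\]
\end{proof}

Call a halfspace admissible if it has bias at least $\alpha$ and false positive error at most $\eta$.
If one exists, fix an admissible $H$ whose mass is within $\eta$ of the supremum over admissible halfspaces.
A run starts with $D(H\triangle\emptyset)\le1$ and has at most $1+\log_2(1/\eta)$ rounds.
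By Lemma~\ref{lem:round}, with probability at least $3^{-1-\log_2(1/\eta)}\ge\eta^2/3$, either some round meets the first alternative or the final halfspace is within $\eta$ of $H$.
In both cases the run records a candidate with false positive error at most $12\eta/\kappa$ and mass at least $D(H)-\eta$.
Some run therefore does so with probability at least $1-\delta/2$.

By Hoeffding's inequality, all validation estimates are accurate to $\eta$ with probability at least $1-\delta/2$.
Then $\mu(\hat G)\le(12/\kappa+2)\eta$, whether or not an admissible halfspace exists.
The candidate found above passes validation, so $D(\hat G)\ge D(H)-3\eta$.
This is at least $D(H')-4\eta$ for every admissible $H'$, and \eqref{eq:fn} gives the bound on false negatives.

The learner makes $\poly(1/\eta,\log(1/\delta))$ calls to Theorem~\ref{thm:local}, Fact~\ref{fact:proper}, and linear programs of size $\poly(\Gamma(d,\alpha),1/\eta)$.
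A fixed power of $\Gamma(d,\alpha)$ has the same form as $\Gamma(d,\alpha)$, which gives the running time.
Membership in a candidate is decided by evaluating at most $1+1/r$ elements of $\cF$, one halfspace, and one slab. \qed

\subsection{Proofs of the corollaries}

For Corollary~\ref{cor:reliable}(a), apply Theorem~\ref{thm:main} with $\eta=\epsilon/(C+1)$.
For (b), also take $\alpha=\eta$, and consider a benchmark $H$ of smaller bias.
If $D(H)<\eta$, then \eqref{eq:fn} gives $\FN(\hat G)-\FN(H)\le\eta+\mu(\hat G)\le\epsilon$.
If $D(H)>1-\eta$, compare with a parallel halfspace of mass $1-\eta$ inside $H$.
It has no false positives, and its false negative error exceeds that of $H$ by at most $\eta$.

For Corollary~\ref{cor:full}, apply Theorem~\ref{thm:main} to the labels $Y$ and $-Y$, obtaining $\hat G^+$ and $\hat G^-$.
Predict $1$ on $\hat G^+\setminus\hat G^-$, predict $-1$ on $\hat G^-\setminus\hat G^+$, and abstain elsewhere.
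The error is at most $2C\eta$.
Every example in the intersection is an error for one of the two regions, so $D(\hat G^+\cap\hat G^-)\le2C\eta$.
The abstention probability is therefore at most $1-D(H^+)-D(H^-)+(8+4C)\eta$.
Take $\eta=\epsilon/(8+4C)$. \qed

\end{document}
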